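# A short proof of the characterization of coverage functions in logical analysis of data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The coverage function of a binary data set records which sets of positive observations can be covered by one pattern. Hammer, Kogan, Simeone and Szedmák proved that all monotone non-decreasing Boolean functions without linear implicants arise in this way. We give a proof of a few lines, based on a different construction: write the false points of the function as the columns of a matrix, take the rows as positive observations, and take the zero vector as the only negative observation. This data set may have exponentially many attributes. A second short argument recovers the size of the original construction, and gives a data set of polynomial size whenever the function is presented as a disjunction of positive CNFs. It follows that, unless P = NP, the strong spanned patterns of a data set cannot be generated in polynomial total time.

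*Keywords:* Logical analysis of data; Boolean functions; Coverage function; Strong spanned patterns; Dualization

## 1. Introduction

Suppose that a collection of binary vectors is divided into positive and negative observations. The logical analysis of data (LAD) [4] explains such a division by means of *patterns*, i.e., conjunctions of literals which hold for some positive observations and for no negative one. The sets of positive observations which one pattern can cover are described by a monotone Boolean function, the *coverage function* of the data set.

The central structural result in the study of Pareto-optimal patterns by Hammer, Kogan, Simeone and Szedmák [8, Theorem 5.5] says that the only restriction on this monotone function is the absence of linear implicants. Their proof, the only earlier one known to us, starts from a disjunctive normal form (DNF). The unit vectors are made positive, and each term contributes a negative observation. For each negative observation, two kinds of factors of the coverage function are evaluated, and those of the second kind are then removed by absorption.

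The aim of this paper is to dispense with that calculation. In our construction there is one negative observation and one kind of factor, and nothing has to be absorbed. The proof uses only the definition of the coverage function.

The underlying idea is familiar in combinatorial topology, where every simplicial complex is realized as a nerve (see, e.g., [9]), or is recovered from its vertex–face incidence relation by Dowker's construction ([5]; see [2, Section 3]). A data set with one negative observation also appears in [8, Theorem 5.8], where it yields a particular function with many prime implicants. Our contribution is the observation that such data sets already prove the general theorem.

Section 2 contains the definitions, and Section 3 the new proof. The remaining sections are not needed for that proof. They deal with the size of the data set, which is not part of the theorem but matters in its applications. Section 4 gives a size bound extending the one implicit in [8]. Section 5 recovers from it the reduction of dualization to pattern generation, and takes up the question, raised in [8], of whether these two problems are equivalent.

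## 2. Notation and terminology

Binary vectors are compared componentwise, and $e_k$ denotes the $k$th unit vector. A vector $a$ is a *false point* of a Boolean function $g(z_1,\ldots,z_n)$, $n\geq 1$, if $g(a)=0$. We call $g$ *monotone* if it is monotone non-decreasing. A *linear implicant* of $g$ is a single literal which implies $g$. Thus a monotone function has no linear implicants exactly when $e_1,\ldots,e_n$ are false points. A *positive clause* is a disjunction of one or more unnegated variables, and a *positive CNF* is a product of such clauses.

A *partially defined Boolean function* (pdBf) with $p$ attributes is a pair $(T,F)$ of disjoint subsets of $\{0,1\}^p$, whose elements are the *positive* and the *negative observations*. Let $\beta_1,\ldots,\beta_n$, $n\geq 1$, be the distinct elements of $T$, with $\beta_k=(\beta_{k1},\ldots,\beta_{kp})$. The *coverage function* of $(T,F)$ is

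$$
\tau(z)=\bigvee_{\gamma\in F}\tau_\gamma(z),
\qquad\text{where}\qquad
\tau_\gamma(z)=\prod_{j=1}^{p}\Bigl(\ \bigvee_{k:\ \beta_{kj}=\gamma_j} z_k\Bigr),
\tag{1}
$$

an empty disjunction being 0. This is formula (15) of [8], where the condition $\beta_{kj}=\gamma_j$ is written as a Boolean coefficient of $z_k$. The meaning of $\tau$ in terms of patterns is recalled in Section 5.

## 3. Characterization of coverage functions

The following is Theorem 5.5 of [8], with the added conclusion $|F|=1$.

**Theorem 3.1.** *If $g$ is a monotone Boolean function without linear implicants, then there is a pdBf $(T,F)$, with $|F|=1$, whose coverage function is $g$.*

**Proof.** Write the false points $a_1,\ldots,a_p$ of $g$ as the columns of a matrix $(\beta_{kj})$. Let $T$ consist of its rows, and let $F=\{0\}$. All the unit vectors occur among the columns, so the rows are distinct and non-zero, and $(T,F)$ is a pdBf. By (1),

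$$
\tau(z)=\prod_{j=1}^{p}\Bigl(\ \bigvee_{k:\ \beta_{kj}=0} z_k\Bigr),
$$

and the $j$th factor vanishes exactly when $z\leq a_j$. Hence $\tau(z)=0$ if and only if $z$ lies below a false point of $g$, which by monotonicity means that $g(z)=0$. □

**Example 3.2.** The false points of $g=z_1z_2\vee z_2z_3$ are $000$, $100$, $010$, $001$ and $101$. They form the columns of the upper part of Table 1.

Table 1. The pdBf associated with $z_1z_2\vee z_2z_3$

| | | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ |
|---|---|---|---|---|---|---|
| $T$ | $\beta_1$ | 0 | 1 | 0 | 0 | 1 |
| | $\beta_2$ | 0 | 0 | 1 | 0 | 0 |
| | $\beta_3$ | 0 | 0 | 0 | 1 | 1 |
| $F$ | $\gamma$ | 0 | 0 | 0 | 0 | 0 |

Reading off the zeros in each column, we find

$$
\tau=(z_1\vee z_2\vee z_3)(z_2\vee z_3)(z_1\vee z_3)(z_1\vee z_2)\,z_2=g .
$$

The converse of the theorem [8, Lemma 5.4] is visible in (1). That expression is monotone, and

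$$
\tau(e_k)=1\quad\text{if and only if}\quad \beta_k\in F .
\tag{2}
$$

Since $T$ and $F$ are disjoint, we obtain the full characterization.

**Corollary 3.3.** *The coverage functions of pdBfs are exactly the monotone Boolean functions without linear implicants.*

## 4. Realizations of small size

When $|F|=1$, formula (1) is a CNF with one clause per attribute. A function with no short CNF therefore needs either many attributes or more negative observations. We now show that a disjunction of positive CNFs can be realized economically, by overwriting parts of the positive observations.

Consider a function of the form

$$
g=\bigvee_{l=1}^{m} g_l,\qquad g_l=\prod_{j\in S_l}C_j ,
\tag{3}
$$

where $C_1,\ldots,C_p$ are positive clauses in $z_1,\ldots,z_n$, and $S_1,\ldots,S_m$ are non-empty subsets of $\{1,\ldots,p\}$. We assume that the list of clauses begins with $C_1=z_1,\ldots,C_n=z_n$. This can be arranged by adding at most $n$ unused clauses. Let $K_l$ be the set of indices of the variables in one shortest clause of $g_l$.

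**Theorem 4.1.** *If the function (3) has no linear implicants, then it is the coverage function of a pdBf with $p$ attributes, $n$ positive observations, and at most $\sum_l|K_l|\leq mn$ negative observations. This pdBf can be constructed from (3) in polynomial time.*

**Proof.** Put $\beta_{kj}=1$ if $z_k$ occurs in $C_j$, and $\beta_{kj}=0$ otherwise. The vectors $\beta_1,\ldots,\beta_n$ are distinguished by their first $n$ coordinates; let them form $T$. For each $l$ and each $k\in K_l$, place in $F$ the vector $\gamma$ obtained from $\beta_k$ by setting the coordinates in $S_l$ to 1.

For this $\gamma$, the $j$th factor of $\tau_\gamma$ in (1) equals $C_j$ if $j\in S_l$, and contains $z_k$ otherwise. Hence

$$
z_k\,g_l\ \leq\ \tau_\gamma\ \leq\ g_l .
$$

Since $\bigvee_{k\in K_l}z_k$ is a factor of $g_l$, taking the disjunction over all $l$ and all $k\in K_l$ gives $g\leq\tau\leq g$. Finally, $\tau(e_k)=g(e_k)=0$ for every $k$, so $T\cap F=\emptyset$ by (2). □

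**Remark 4.2.** For a positive DNF with $m$ terms we have $p=n$ and $|K_l|=1$. Then $T$ consists of the unit vectors and $F$ of the characteristic vectors of the terms. In this special case the pdBf is exactly the one constructed in [8].

## 5. Generation of strong spanned patterns

A *term* is a product, possibly empty, of literals of distinct attributes, and it *covers* the vectors at which it equals 1. A *pattern* is a term $P$ which covers no point of $F$ and a non-empty subset $\mathrm{Cov}(P)$ of $T$, called its *coverage*. Following [8], a pattern $P$ is *strong* if its coverage is not properly contained in that of another pattern. It is *spanned* if no other pattern contains all the literals of $P$ and covers all of $\mathrm{Cov}(P)$.

An algorithm runs in *polynomial total time* if its running time is polynomial in the combined length of its input and output. *Dualization* is the problem of listing the maximal false points (equivalently, the prime implicates) of a function given by a positive DNF.

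The next two statements are Corollaries 5.3 and 5.6 of [8]. We include proofs to keep the paper self-contained.

**Lemma 5.1.** *Taking the characteristic vector of the coverage defines a bijection from the strong spanned patterns of a pdBf to the maximal false points of its coverage function.*

**Proof.** For $z\neq 0$, let $P_z$ be the product of all the literals which are true throughout $T_z=\{\beta_k: z_k=1\}$. The $j$th factor of $\tau_\gamma(z)$ vanishes exactly when $P_z$ contains the literal of $x_j$ which is false at $\gamma$. Thus $\tau(z)=0$ if and only if $P_z$ is a pattern.

Any term covering $T_z$ uses only literals of $P_z$. Hence $P_z$ is a pattern if and only if some pattern covers $T_z$. By (2), the zero vector is not a maximal false point. The maximal false points therefore correspond to the maximal coverages, i.e., to those of the strong patterns. For such a point $z$, the pattern $P_z$ has coverage $T_z$ and contains the literals of every pattern with that coverage. So it is the unique spanned one among them. □

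**Corollary 5.2.** *There is a quadratic time reduction of dualization to the problem of listing the strong spanned patterns of a pdBf.*

**Proof.** A variable which forms a linear term of the DNF is 0 at every false point. Fix all such variables at 0, and delete them together with the terms containing them. Unless the remaining function is constant, in which case the problem is trivial, it has $n$ variables and $m\geq1$ terms, all of degree at least 2. The pdBf of Remark 4.2 can be written down in time $O(n(n+m))$. By Theorem 4.1 and Lemma 5.1, the coverages of its strong spanned patterns give the required points. □

In particular, $\bigvee_{i=1}^r z_iz_{r+i}$ has $2^r$ maximal false points, obtained by choosing one zero in each pair. It gives a pdBf with $2r$ attributes, $|T|=2r$, $|F|=r$, and $2^r$ strong spanned patterns, as in [8, Corollary 5.7].

The greater generality of Theorem 4.1 yields a stronger hardness result. The argument follows the approach of Gurvich and Khachiyan [7] to monotone formulas of depth 3. Babin and Kuznetsov [1, Corollary 3.5] proved the analogous statement for minimal hypotheses in formal concept analysis, which are the counterpart of strong spanned patterns when negated attributes are not allowed. We use the fact that deciding whether a DNF is a tautology is coNP-complete [3].

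**Theorem 5.3.** *Unless $\mathrm{P}=\mathrm{NP}$, no algorithm lists the strong spanned patterns of every pdBf in polynomial total time.*

**Proof.** Let $D$ be a DNF in $y_1,\ldots,y_r$, $r\geq2$, with $m\geq 1$ terms. Replacing $y_i$ by $u_i$ and $\bar y_i$ by $v_i$ turns these into positive terms $D_1,\ldots,D_m$. Put

$$
h=\prod_{i=1}^{r}(u_i\vee v_i),\qquad g=\bigvee_{l=1}^{m}D_l\,h .
$$

Since $g\leq h$ and $r\geq 2$, the function $g$ has no linear implicants. Theorem 4.1 provides in polynomial time a pdBf with coverage function $g$.

The minimal true points of $h$ are the vectors $(u,v)=(y,\bar y)$, and $g(y,\bar y)=D(y)$. Hence $D$ is a tautology if and only if $g=h$, i.e., if and only if $g$ and $h$ have the same maximal false points. Those of $h$ are the $r$ vectors having $u_i=v_i=0$ for one $i$, and ones elsewhere.

Suppose that the algorithm exists. Run it on the pdBf for the polynomial number of steps which its time bound allows for an output of $r$ patterns. By Lemma 5.1, $D$ is a tautology exactly when the algorithm stops within this time and the coverages of its output patterns give those $r$ vectors. Thus $\mathrm{P}=\mathrm{NP}$. □

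**Remark 5.4.** By the same proof, an algorithm with quasi-polynomial total time would make every problem in NP solvable in quasi-polynomial time. Dualization, on the other hand, can be performed in total time $N^{o(\log N)}$, where $N$ is the combined input and output length [6]. So, unless all of NP is solvable in quasi-polynomial time, listing the strong spanned patterns is strictly harder than dualization in terms of total time. Under that assumption, the question at the end of Section 5 of [8] has a negative answer.

## 6. Conclusions

A monotone Boolean function without linear implicants is realized as a coverage function by transposing the list of its false points and adding one negative observation. This proves the characterization of [8] directly from the definition.

When such a function is given as a disjunction of positive CNFs, a realization of polynomial size follows from one pair of inequalities. For DNFs this recovers the original reduction from dualization. In general it rules out generating the strong spanned patterns in polynomial total time, unless P = NP.
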